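# Scale Landscapes in Post-Training Quantization: Sharp Limits for Round-to-Nearest and a State Evolution for GPTQ

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconstruction loss of a quantized layer depends on the scale of the grid. Von Berg, Datres, Kneißl and Kutyniok (2026) showed that, for $d$ Gaussian weights and effective rank at least of order $\log^8 d$, the $B$-bit round-to-nearest loss is uniformly within $O(2^B/\log d)$ of a scalar Gaussian objective. We determine the exact order of every moment of this uniform error. It depends on neither $d$ nor $B$, and convergence holds if and only if the effective rank diverges. We then prove a uniform limit theorem for GPTQ itself, with clipping and at any fixed bit-width. After a Haar rotation, for arbitrary weights and a Gram matrix of bounded condition number, the GPTQ loss is within $O(\sqrt{(B+\log d)/d})$ of a deterministic curve at all scales simultaneously. The curve is given by an explicit differential equation, which becomes scalar for Gaussian weights and calibration data. In that case we compute to first order how far the optimal GPTQ scale lies above the Gaussian-optimal one.

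## 1 Introduction

Post-training quantization (PTQ) replaces the weights of a layer by points of a low-bit grid, while trying to preserve the layer's outputs on calibration data. The grid has a free scale. A small scale clips the large weights, and a large scale rounds all weights coarsely. Since the scale is usually chosen after seeing the weights, a useful description of the loss must hold at all scales at once.

Von Berg et al. (2026, Theorem 1) gave such a description for round-to-nearest (RTN). They assume i.i.d. Gaussian weights and effective rank at least $C\log^8d$. On a grid with $2M_B+1$ levels, they bound the uniform distance to the Gaussian mean-squared error by $(2+12M_B)/\log d$, outside an event of probability $CM_Bd\,e^{-c\log^2d}$. This error bound exceeds one for all $d\le10^6$, even at two bits. Their experiments, moreover, use trained weights and GPTQ (Frantar et al., 2022), and they leave the extension to both as an open direction.

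GPTQ is harder to analyze because each rounding error is added to the weights that remain. Clipping then correlates the errors. Also, an arbitrarily small change of scale can flip one rounding decision and thereby alter all later ones.

**Paper Roadmap.** Section 2 discusses earlier work and Section 3 defines the two algorithms. Section 4 states the results and Section 5 their limitations. All proofs are in the appendix.

**Contributions.**

1. **Sharp uniform limit for RTN.** We prove matching upper and lower bounds for all moments of the uniform error, and we find the exact condition for convergence (Theorem 1). The upper bound allows symmetric sub-Gaussian weights and is also uniform over bit-widths and non-uniform codebooks.
2. **Uniform limit for GPTQ.** We identify the loss landscape of Haar-rotated GPTQ on a finite grid, with no distributional assumption on the weights (Theorem 2).
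3. **The optimal scale under error compensation.** For Gaussian weights and calibration data, one scalar differential equation gives the landscape. For small aspect ratios its minimizer exceeds the Gaussian-optimal scale by an explicit amount (Corollary 1).

## 2 Related Work

**Scale selection and uniform limits.** Max (1960) computed optimal scalar quantizers for the Gaussian law. The closest work to ours is von Berg et al. (2026). Besides the theorem above, they show that the Gaussian objective has a unique, nondegenerate minimizer. Our RTN proof keeps their split into diagonal and off-diagonal terms and their use of random signs. We replace their union bounds by an iterated Doob inequality in the manner of Cairoli (1970), after decoupling as in Rudelson and Vershynin (2013). Related uniform inequalities treat unweighted $U$-processes (Major, 2006) or families of matrices acting on one random vector (Adamczak, 2015).

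**Theory of GPTQ.** Chen et al. (2026) identify GPTQ with Babai's algorithm and bound its error in the absence of clipping. Chee et al. (2023) handle a finite grid by modifying the algorithm so that clipping is unlikely. Lifar et al. (2026) and Ordentlich and Polyanskiy (2026) work in the high-rate regime, where the Cholesky pivots determine the loss. Li (2026) finds the limit of these pivots under a Haar rotation, a profile that goes back to Newman (1986) and Kargin (2008). Our function $p$ is that profile with time reversed. Fixed-rate formats are outside Li's setting, and Keung et al. (2026) point out that feedback can saturate a finite grid. To our knowledge, the limiting loss with clipping has not been determined before, even at a single scale.

**Random compressions.** Spectra of random minors evolve by a Burgers-type equation (Shlyakhtenko and Tao, 2020). We follow resolvents along its characteristics, a technique used for Wigner matrices by von Soosten and Warzel (2019). We combine it with the differential equation method for random processes (Wormald, 1995). Our coefficient $\alpha_s$ is the linearization coefficient of Bussgang (1952).

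## 3 Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The trace of $A$ divided by the dimension is $\langle A\rangle$. A scalar added to a matrix stands for a multiple of the identity. Transposes of complex matrices are not conjugated. The letters $Z,Z_i,Z_i'$ denote independent standard Gaussians, with density $\varphi$.

**Round-to-nearest.** For $B\ge2$ put $M=M_B=2^{B-1}-1$. Let $\Pi_s$ round to the nearest point of $s\{-M,\dots,M\}$, with ties broken away from zero, and put $\Pi_\infty=0$. Let $H=XX^\top\ne0$ be the Gram matrix of the activations $X\in\mathbb R^{d\times N_c}$, and let $r_{\rm eff}=\operatorname{tr}H/\|H\|$.

Let $\mathcal Q$ be the class of odd nondecreasing maps $Q:\mathbb R\to\mathbb R$ with $|Q(x)|\le2(1+|x|)$. It contains $\Pi_s$ for all $s$ and $B$, and nearest-point rounding to any finite symmetric codebook containing zero. For a vector $\vartheta$ of i.i.d. weights, put $r_Q(x)=x-Q(x)$, acting entrywise, and

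$$\mathcal E(Q)=\frac{r_Q(\vartheta)^\top H\,r_Q(\vartheta)}{\operatorname{tr}H},\qquad \mathcal E^\infty(Q)=\mathbb E\,r_Q(\vartheta_1)^2 .$$

For standard Gaussian weights and $Q=\Pi_s$ we write $\mathcal E(s)$ and $\mathcal E^\infty(s)$. Suprema over $\mathcal Q$ are measurable, since a countable subclass is sequentially dense for pointwise convergence.

**GPTQ.** Now let $H$ be positive definite; any damping is counted as part of $H$. Let $u_0,\dots,u_{d-1}$ be the columns of an orthogonal matrix $R$. Let $P_k$ project onto $V_k=\operatorname{span}(u_k,\dots,u_{d-1})$, and put $H_k=P_kH|_{V_k}$. GPTQ applied to the rotated pair $(R^\top w,R^\top HR)$ reads as follows in the original coordinates. Start from $z_0=w$ and set

$$
\begin{gathered}
y_k=u_k^\top z_k,\qquad r_k=y_k-\Pi_s(y_k),\qquad \pi_k=\frac1{u_k^\top H_k^{-1}u_k},\qquad b_k=\pi_kH_k^{-1}u_k,\\
z_{k+1}=z_k-\Pi_s(y_k)u_k-r_kb_k\in V_{k+1}.
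\end{gathered}\tag{1}
$$

Thus $z_k$ holds the compensated weights that have not yet been rounded. Note that $|r_k|\le|y_k|$. The output is $\hat w=\sum_k\Pi_s(y_k)u_k$.

Summing (1) gives $w-\hat w=\sum_kr_kb_k$. Since $P_kHb_k=\pi_ku_k$, the vectors $b_k$ are $H$-orthogonal, and the normalized loss is

$$\mathcal G(s):=\frac{(w-\hat w)^\top H(w-\hat w)}{\operatorname{tr}H}=\frac1{\operatorname{tr}H}\sum_{k<d}\pi_kr_k^2. \tag{2}$$

## 4 Theoretical Results

We use one assumption for each algorithm.

- **(A1)** The weights $\vartheta_i$ are i.i.d. and symmetric, with $\|\vartheta_i\|_q\le\sqrt q$ for all $q\ge1$.
- **(A2)** $H$ and $w$ are deterministic, $I\preceq H\preceq KI$ and $d/2\le\|w\|^2\le2d$. The matrix $R$ is Haar distributed on $O(d)$.

Standard Gaussian weights satisfy (A1), and so does any symmetric sub-Gaussian law after rescaling. By homogeneity, (A2) covers every nonzero weight vector and restricts only the condition number of $H$.

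### 4.1 Convergence to the limit: round-to-nearest

**Theorem 1.** *Let $H\ne0$ be positive semidefinite. For $q\ge1$ put*
$$\epsilon_q(H)=\frac{\sqrt q\,\|H\|_F+q\,\|H\|}{\operatorname{tr}H}.$$
*There are absolute constants $c,C>0$ such that the following hold.*

*(i) Under (A1), $\big\|\sup_{Q\in\mathcal Q}|\mathcal E(Q)-\mathcal E^\infty(Q)|\big\|_q\le C\epsilon_q(H)$.*

*(ii) For standard Gaussian weights and every $B\ge2$, $\big\|\sup_{s>0}|\mathcal E(s)-\mathcal E^\infty(s)|\big\|_q\ge c\,\epsilon_q(H)$.*

*(iii) For standard Gaussian weights and any sequence of matrices $H$, the following are equivalent:*

- *$r_{\rm eff}\to\infty$;*
- *the supremum in (i) tends to zero in probability;*
- *$\mathcal E(s)\to\mathcal E^\infty(s)$ in probability for some fixed $s$ and $B$.*

The proof is in Appendix A.2. Since $\|H\|_F^2\le\|H\|\operatorname{tr}H$, Markov's inequality gives, for all $\ell\ge1$,

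$$\mathbb P\left(\sup_{B\ge2}\,\sup_{s>0}|\mathcal E(s)-\mathcal E^\infty(s)|>C\Big(\sqrt{\frac{\ell}{r_{\rm eff}}}+\frac{\ell}{r_{\rm eff}}\Big)\right)\le e^{-\ell}.$$

Under the hypothesis of von Berg et al., the choice $\ell=\log^2d$ gives an error $O(\log^{-3}d)$ in place of $(2+12M_B)/\log d$. If $r_{\rm eff}$ is proportional to $d$, the typical error has order $d^{-1/2}$.

### 4.2 Convergence to the limit: GPTQ

The quantizer enters the limit through two scalar functions. For $Y\sim\mathcal N(0,v)$, put

$$D_s(v)=\mathbb E(Y-\Pi_sY)^2=v\,\mathcal E^\infty(s/\sqrt v),$$

$$\alpha_s(v)=\frac{\mathbb E\,Y(Y-\Pi_sY)}{v}=1-\frac{2s}{\sqrt v}\sum_{j=0}^{M-1}\varphi\Big(\frac{(j+\frac12)s}{\sqrt v}\Big).$$

The spectrum enters through the pivot profile. For $t\in[0,1]$, let $p(t)$ be the unique solution in $[1,K]$ of

$$\big\langle (H-p)\,((1-t)H+tp)^{-1}\big\rangle=0. \tag{3}$$

In particular $p(1)=\langle H\rangle$. Define

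$$\gamma(t)=\frac{1-t}{p(t)},\qquad \psi_0(t)=\frac{p(t)}{d}\,w^\top\big((1-t)H+tp(t)\big)^{-1}w .$$

For a small $\delta=\delta(K)$, let $\mathcal A$ be the space of functions that are continuous on the closed complex $\delta$-neighborhood of $[0,1]$, holomorphic inside it, and real on the real axis. We give it the supremum norm. The functions $p,\gamma,\psi_0$ extend to elements of $\mathcal A$ (Lemma 2). Write

$$T_\tau f(t)=\frac{f(t)-f(\tau)}{t-\tau}.$$

The *state evolution* is the following equation for $\psi_\tau\in\mathcal A$, $0\le\tau\le1$, started at $\psi_0$:

$$\partial_\tau\psi_\tau=2\alpha_s(v(\tau))\,T_\tau\psi_\tau+D_s(v(\tau))\,p(\tau)\,T_\tau^2\gamma,\qquad v(\tau)=\psi_\tau(1). \tag{4}$$

The number $v(\tau)$ describes the mean square of the compensated weights once a fraction $\tau$ of the coordinates has been rounded. The limiting objective is

$$\mathcal G^\infty(s)=\frac1{p(1)}\int_0^1p(\tau)\,D_s(v(\tau))\,d\tau. \tag{5}$$

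**Theorem 2.** *Assume (A2). For every $B\ge2$ and $s\in(0,\infty]$, equation (4) has a unique solution on $[0,1]$ with $v>0$. There are $C$ and $d_0$, depending only on $K$, such that for $d\ge d_0$ and $\log(M_Bd)\le\ell\le d^{1/4}$,*

$$\mathbb P\left(\sup_{s>0}|\mathcal G(s)-\mathcal G^\infty(s)|>C\sqrt{\ell/d}\right)\le e^{-\ell}.$$

The proof occupies Appendices A.3–A.5. The curve $\mathcal G^\infty$ depends on $(H,w)$ only through the eigenvalues of $H$ and the energy of $w$ in each eigenspace. On the good event of the theorem, a minimizer of $\mathcal G^\infty$ has GPTQ loss within $2C\sqrt{\ell/d}$ of the result of an exhaustive search over scales.

**Remark.** If $H=I$, then $\gamma$ is affine and $\psi_\tau$ is constant, so (5) is the Gaussian objective at variance $\|w\|^2/d$. Replacing $D_s$ by $s^2/12$ in (5) gives the high-rate expression, which involves only $\int p$. Equation (4) supplies the dependence on clipping that this replacement ignores.

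### 4.3 Limiting function landscape

For isotropic Gaussian data no rotation is needed, and the state evolution closes on $v$. Let $s^*$ be the minimizer of $\mathcal E^\infty$.

**Corollary 1.** *Fix $B\ge2$. Let $w$ and $X$ have independent standard Gaussian entries, let $d/N_c\to\rho\in(0,1)$ as $d\to\infty$, and run GPTQ with $R=I$ and $H=XX^\top$. Then $\sup_{s>0}|\mathcal G(s)-\mathcal G_\rho(s)|\to0$ in probability, where*

$$
\begin{gathered}
\mathcal G_\rho(s)=\int_0^1(1-\rho+\rho\tau)\,D_s(v(\tau))\,d\tau,\\
\frac{dv}{d\tau}=\frac{\rho\,\big[D_s(v)-2\alpha_s(v)(v-1)\big]}{1-\rho+\rho\tau},\qquad v(0)=1 .
\end{gathered}\tag{6}
$$

*For all small $\rho$, the function $\mathcal G_\rho$ has a unique minimizer $s_\rho$, and*

$$s_\rho=s^*\Big(1+\frac\rho4\,\mathcal E^\infty(s^*)+O(\rho^2)\Big).$$

The proof is in Appendix A.6. In this regime error compensation raises the optimal scale. The first-order relative shift is proportional to the Gaussian distortion, so it is largest at two bits. This is consistent with the experiments of von Berg et al., in which the Gaussian scale is competitive after rotation from three bits on, but not at two.

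## 5 Limitations and Future Work

Theorem 1 is sharp up to absolute constants. Theorem 2 requires a Haar rotation, a fixed processing order and a bounded condition number. It does not cover randomized Hadamard transforms or activation ordering. We have not optimized the dependence on $K$, so the theorem is not a numerical guarantee for ill-conditioned language-model Hessians. When damping is used, it describes the damped loss. Both theorems bound absolute errors, and relative bounds at growing bit-width would be a natural next step.

# Appendix A: Theory

## A.1 Known results

**(F1) Doob's inequality.** A nonnegative submartingale $(S_j)_{j\le n}$ satisfies $\|\max_jS_j\|_q\le\frac q{q-1}\|S_n\|_q$ for $q>1$.

**(F2) Bernstein's inequality.** Let $\xi_j$ be martingale differences whose conditional $L^q$ norms are at most $qa_j$ for all $q\ge1$, with $a_j$ deterministic. Then
$$\Big\|\sum_j\xi_j\Big\|_q\le C\Big(\sqrt q\,\big(\textstyle\sum_ja_j^2\big)^{1/2}+q\max_ja_j\Big).$$

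**(F3) Concentration on the sphere** (Vershynin, 2018, Theorem 5.1.4). Let $u$ be uniform on $\mathbb S^{n-1}$. For a complex vector $a$, a complex matrix $A$ and $q\ge1$,
$$\|a^\top u\|_q\le C\sqrt{q/n}\,\|a\|,\qquad \|u^\top Au-\langle A\rangle\|_q\le C\sqrt{q/n}\,\|A\|.$$

**(F4) Spherical marginals** (Diaconis and Freedman, 1987). One coordinate $\xi$ of $\sqrt n\,u$ is within total variation distance $C/n$ of $Z$. By maximal coupling and Cauchy–Schwarz, every measurable $f$ with $|f(y)|\le y^2$ therefore satisfies
$$|\mathbb Ef(\sqrt v\,\xi)-\mathbb Ef(\sqrt v\,Z)|\le Cv/\sqrt n.$$

**(F5) Wishart matrices** (Marchenko and Pastur, 1967; Bai and Yin, 1993). For $X$ as in Corollary 1, the extreme eigenvalues of $XX^\top/N_c$ converge in probability to $(1\pm\sqrt\rho)^2$. For $\zeta>0$, the quantity $\langle(XX^\top/N_c+\zeta)^{-1}\rangle$ converges in probability to the positive root $g$ of $g\,(1-\rho+\zeta+\rho\zeta g)=1$.

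## A.2 Proof of Theorem 1

Constants in this subsection are absolute. For the upper bound we may assume that $q\ge2$ is an even integer. Divide $[0,\infty)$ into the $q+2$ shells
$$I_0=[0,1),\qquad I_j=[2^{j-1},2^j)\quad(1\le j\le q),\qquad I_{q+1}=[2^q,\infty).$$
Let $\mathcal B$ be the class of functions whose supremum norm plus total variation is at most one on each shell. The number of shells is tied to $q$ so that the Doob constants have a bounded product.

**Lemma 1.** *Let $x_i\ge0$ be fixed, let $a_i$ be vectors in a space with seminorm $N$, and let $\xi_i$ be independent uniform signs. Then*
$$\Big\|\sup_{g\in\mathcal B}N\Big(\sum_i\xi_ig(x_i)a_i\Big)\Big\|_q\le64\,\Big\|N\Big(\sum_i\xi_ia_i\Big)\Big\|_q .$$

*Proof.* Order the indices within each shell by the value of $x_i$. Let $S_j(k)$ be the sum of the first $k$ terms $\xi_ia_i$ in shell $j$. By Abel summation, the contribution of shell $j$ lies in the convex hull of the vectors $\pm S_j(k)$. The supremum is therefore at most
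$$\max_{\sigma\in\{\pm1\}^{q+2}}\ \max_{k_0,\dots,k_{q+1}}N\Big(\sum_j\sigma_jS_j(k_j)\Big).$$
The inner maximum has the same law for every $\sigma$, so the outer maximum costs a factor $2^{(q+2)/q}\le4$ in $L^q$.

Condition on all shells except the first. The maximum over $k_1,\dots,k_{q+1}$ is a nonnegative convex function of the martingale $S_0(k_0)$. By (F1), we may replace $k_0$ by its terminal value at the cost of a factor $q/(q-1)$. Doing this for each shell in turn costs $(q/(q-1))^{q+2}\le16$. ∎

*Proof of (i).* Put $W(x)=2^j$ on $I_j$ for $j\le q$, and $W(x)=2^{-q}x^2$ on $I_{q+1}$. We claim that $r_Q/W$ and $(r_Q/W)^2$ belong to $C\mathcal B$ for every $Q\in\mathcal Q$.

By monotonicity, $r_Q$ has supremum and variation $O(2^j)$ on $[0,2^j]$. This handles the bounded shells. On $[2^j,2^{j+1}]$ with $j\ge q$, the ratio $r_Q/W$ has supremum and variation $O(2^{q-j})$, and these bounds are summable. The claim for the square follows.

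Write $\vartheta_i=\xi_i|\vartheta_i|$ with independent uniform signs, and put $W_i=W(|\vartheta_i|)$. Since $W(x)\le1+2x+2^{-q}x^2$, (A1) gives

$$\|W_i\|_k\le5\sqrt k\qquad(1\le k\le2q). \tag{7}$$

The $q$-th moment of a linear combination of independent symmetric variables is a polynomial, with nonnegative coefficients, in their even moments of order at most $q$. Also $\|Z\|_k\ge c\sqrt k$. By (7), in such a combination we may thus replace $\xi_iW_i$ by $CZ_i$, or $\xi_iW_i^2$ by $CZ_iZ_i'$, without decreasing the $L^q$ norm.

For the diagonal terms, use symmetrization, then Lemma 1 conditionally on $(|\vartheta_i|)$, and then this comparison:
$$\Big\|\sup_Q\Big|\sum_iH_{ii}\big(r_Q(\vartheta_i)^2-\mathcal E^\infty(Q)\big)\Big|\Big\|_q\le C\Big\|\sum_iH_{ii}\xi_iW_i^2\Big\|_q\le C\Big\|\sum_iH_{ii}Z_iZ_i'\Big\|_q .$$
By (F2), this is at most $C(\sqrt q\|H\|_F+q\|H\|)$.

The off-diagonal sum $\sum_{i\ne j}$ is four times the average of $\sum_{i\in S,\,j\notin S}$ over all $S\subset\{1,\dots,d\}$. For fixed $S$, its supremum over $Q$ is bounded by
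$$C\sup_{g,h\in\mathcal B}\Big|\sum_{i\in S,\,j\notin S}H_{ij}\,\xi_iW_i\,g(|\vartheta_i|)\;\xi_jW_j\,h(|\vartheta_j|)\Big| .$$
Condition on $(|\vartheta_i|)$. Apply Lemma 1 to the signs in $S$, with the supremum over $h$ as the seminorm. Then apply it to the signs outside $S$, with the absolute value as the seminorm. This removes $g$ and $h$.

The moment comparison, applied on $S$ and then on its complement, bounds the $L^q$ norm by $C\|\sum_{i\in S,j\notin S}H_{ij}Z_iZ_j'\|_q$. The last sum has the law of $\sum_i\sigma_iZ_iZ_i'$, where the $\sigma_i$ are the singular values of a submatrix of $H$. Now (F2) and Minkowski's inequality finish the proof. ∎

*Proof of (ii).* Let $\lambda_i$ be the eigenvalues of $H$. Letting $s\to\infty$ shows that the supremum is at least $|Y|/\operatorname{tr}H$, where $Y=\vartheta^\top H\vartheta-\operatorname{tr}H$. For an independent copy $Y'$, the variable $(Y-Y')/2$ has the law of $\sum_i\lambda_iZ_iZ_i'$. Hence
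$$\|Y\|_q\ge\|Z\|_q\,\Big\|\Big(\sum_i\lambda_i^2Z_i^2\Big)^{1/2}\Big\|_q\ge c\sqrt q\,\max\big(\|H\|_F,\ \sqrt q\,\|H\|\big).$$
The first term of the maximum comes from Jensen's inequality applied to $(|Z_i|)$, and the second from the largest eigenvalue alone. ∎

*Proof of (iii).* By (i), the first condition implies the second, which implies the third. For fixed $s$ and $B$, put $r=Z-\Pi_sZ$. By symmetry,
$$(\operatorname{tr}H)^2\operatorname{Var}\mathcal E(s)=\operatorname{Var}(r^2)\sum_iH_{ii}^2+2(\mathbb Er^2)^2\sum_{i\ne j}H_{ij}^2\ge c(s,B)\|H\|_F^2 .$$
Combine this with (i) at $q=4$ and the Paley–Zygmund inequality. With probability bounded away from zero, $|\mathcal E(s)-\mathcal E^\infty(s)|$ is at least a constant times $\|H\|_F/\operatorname{tr}H\ge1/r_{\rm eff}$. So the third condition implies the first. ∎

## A.3 Preparation for Theorem 2

From now on, constants and $O(\cdot)$ bounds depend only on $K$, and $d$ is large. Put $n_k=d-k$, $\tau_k=k/d$ and $\mathcal F_k=\sigma(u_0,\dots,u_{k-1})$. Then $V_k$, $H_k$ and $z_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the vector $u_k$ is uniform on the unit sphere of $V_k$. We write $\mathbb E_k$ and $\|\cdot\|_{q|k}$ for conditional expectations and norms. Note that $1\le\pi_k\le K$.

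"With high probability" (w.h.p.) means with probability at least $1-Ce^{-20\ell}$. An $L^q$ bound with $q=30\ell$ gives a w.h.p. bound of the same order simultaneously for all $k$, because $d\le e^\ell$.

**Lemma 2.** *Equation (3) defines $p$ uniquely. There is $\delta_0(K)>0$ such that $p$ extends holomorphically to the $\delta_0$-neighborhood of $[0,1]$. On this neighborhood, $\frac12\le|p|\le C$ and $|p'|\le C$, and*
$$G_0(t)=p(t)\big((1-t)H+tp(t)\big)^{-1}$$
*satisfies $\|G_0\|\le C$ and $\langle G_0\rangle=1$.*

*Proof.* Let $f(t,p)$ be the left side of (3). On $[0,1]\times[1,K]$ we have $f(t,1)\ge0\ge f(t,K)$ and
$$\partial_pf=-\big\langle H((1-t)H+tp)^{-2}\big\rangle\le-K^{-2}.$$
The function $f$ is holomorphic and bounded on a complex neighborhood of this rectangle, with radius and bound depending only on $K$. The implicit function theorem therefore gives local extensions with uniform radii and derivative bounds. They agree on the real axis and so patch together. Shrinking $\delta_0$ gives the bounds on $p$ and $G_0$. Finally, $1-\langle G_0\rangle=(1-t)f(t,p(t))=0$. ∎

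Define the $\mathcal F_k$-measurable event
$$E_k=\big\{\|H_k-p(1)\|\le C_1\sqrt{1-\tau_k}\big\}.$$
A combination of $u_k,\dots,u_{d-1}$ with a fixed unit coefficient vector is uniform on $\mathbb S^{d-1}$. Apply (F3) on a $\frac14$-net of at most $9^{n_k}$ coefficient vectors. For a suitable $C_1(K)$, this gives $\mathbb P(E_k^c)\le2e^{-n_k}$.

We follow the algorithm up to the step $m$ defined by
$$n_m=\lfloor\sqrt d/(2KC_1)\rfloor .$$
Since $\ell\le d^{1/4}$, the event $E=\bigcap_{k\le m}E_k$ holds w.h.p.

Put $J_k=p(1)H_k^{-1}-I$, so that $\|J_k\|\le\|H_k-p(1)\|$. Because $u_k^\top b_k=1$,

$$b_k-u_k=\frac{\pi_k}{p(1)}\,(I-u_ku_k^\top)J_ku_k . \tag{8}$$

This identity controls both the final steps and the size of the compensated weights.

**Lemma 3.** *On $E_m$, for every $s$, we have $\sum_{k\ge m}r_k^2\le4\|z_m\|^2$.*

*Proof.* For $k\ge m$, $H_k$ is a compression of $H_m$. So (8) gives $\|b_k-u_k\|^2\le K^2C_1^2n_m/d$. By (1),
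$$y_k=u_k^\top z_m-\sum_{m\le j<k}(u_k^\top b_j)\,r_j .$$
The matrix of coefficients in this sum has squared Frobenius norm at most $K^2C_1^2n_m^2/d\le\frac14$. The vectors $r$ and $y$, indexed by $k\ge m$, thus satisfy $\|r\|\le\|y\|\le\|z_m\|+\frac12\|r\|$. ∎

**Lemma 4.** *Put $v_k=\|z_k\|^2/n_k$. There is $\Lambda(K)$ such that, for each $s\in(0,\infty]$, w.h.p. $2/\Lambda\le v_k\le\Lambda/2$ for all $k\le m$.*

*Proof.* We have $z_{k+1}=z_k-y_ku_k-r_k(b_k-u_k)$, and $b_k-u_k$ is orthogonal to $u_k$. Hence
$$(n_k-1)(v_{k+1}-v_k)=v_k-y_k^2-2r_k\,z_k^\top(b_k-u_k)+r_k^2\|b_k-u_k\|^2 .$$
The term $v_k-y_k^2$ has conditional mean zero. On $E_k$, by (8) and (F3), the last two terms have conditional $L^q$ norm at most $Cqv_k\sqrt{n_k/d}$.

Let $Y_k=v_{k+1}/v_k-1$ on $E_k\cap\{v_k>0\}$, and $Y_k=0$ otherwise. Then
$$|\mathbb E_kY_k|\le C/\sqrt{n_kd},\qquad\|Y_k\|_{q|k}\le Cq/n_k .$$
The conditional means sum to $O(1)$. By (F2), w.h.p. all partial sums of the $Y_k$ with $k<m$ are $O(1)$. Also, w.h.p. $|Y_k|\le C\ell/n_k\le\frac12$ for all $k<m$, so $\sum_{k<m}Y_k^2\le C\ell^2/n_m\le C$. On $E$ it follows inductively that $v_k>0$, and $\log(v_k/v_0)=\sum_{j<k}\log(1+Y_j)=O(1)$. ∎

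The evolution of $v_k$ does not close on itself, so we embed it in a family of resolvent forms. Put

$$\omega=\frac{1-t}{1-\tau_k},\qquad G_k(t)=\Big(I+\omega\Big(\frac{H_k}{p(t)}-I\Big)\Big)^{-1},\qquad\Psi_k(t)=\frac{z_k^\top G_k(t)z_k}{n_k}.$$

Then $\Psi_0=\psi_0$ and $\Psi_k(1)=v_k$. We use the domains
$$\Omega_k=\big\{t\in\mathbb C:\operatorname{dist}(t,[\tau_k,1])\le\delta\sqrt{1-\tau_k}\big\},$$
and the domains $\Omega_k^+$ defined with $2\delta$ in place of $\delta$. Both families decrease with $k$.

**Lemma 5.** *One can choose $\delta(K)\le\min(\delta_0,1)/4$ so that the following holds on $E_k$. For $t\in\Omega_k^+$ and real unit vectors $u\in V_k$, the matrix $G=G_k(t)$ exists and*
$$\|G\|\le C,\qquad|u^\top Gu|\ge c,\qquad|\langle G\rangle|\ge c,\qquad\|G-I\|\le\frac{C|1-t|}{\sqrt{1-\tau_k}} .$$

*Proof.* Write $\tau=\tau_k$ and $G=p(t)N(t)^{-1}$, where $N=p(t)+\omega(H_k-p(t))$. On $\Omega_k^+$ we have $|1-t|\le2\sqrt{1-\tau}$, and hence $\|H_k-p(t)\|\le C\sqrt{1-\tau}$. Therefore
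$$\|N'(t)\|=\Big\|(1-\omega)p'(t)-\frac{H_k-p(t)}{1-\tau}\Big\|\le\frac C{\sqrt{1-\tau}},$$
with $C$ independent of $\delta$.

For $t\in[\tau,1]$, $N$ is a convex combination of $H_k$ and $p(t)$, so its spectrum lies in $[1,K]$. For small $\delta$, its eigenvalues thus stay within $\frac12$ of $[1,K]$ throughout $\Omega_k^+$. The matrix $N$ has a real orthonormal eigenbasis, and the eigenvalues of $N^{-1}$ are bounded with real parts at least $c$. This gives the first three bounds. The last follows from $G-I=-\omega N^{-1}(H_k-p(t))$. ∎

Two consequences of this choice of domains will be needed. The maximum principle gives

$$\sup_{\Omega_k}|T_{\tau_k}f|\le\frac{2}{\delta\sqrt{1-\tau_k}}\,\sup_{\Omega_k}|f| . \tag{9}$$

The boundary of $\Omega_k^+$ has length $O(\sqrt{1-\tau_k})$ and lies at distance $\delta\sqrt{1-\tau_k}$ from $\Omega_k$. So Cauchy's formula and Minkowski's inequality give, for a random function $f$ holomorphic near $\Omega_k^+$,

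$$\Big\|\sup_{\Omega_k}|f|\Big\|_q\le C\sup_{t\in\Omega_k^+}\|f(t)\|_q . \tag{10}$$

## A.4 GPTQ at a fixed scale

When treating a single step $k<m$, we work on $E_k$ and drop the index $k$. Passing to the next step multiplies $\omega$ by $n/(n-1)$ and compresses to $u^\perp$. The first operation turns $G$ into

$$\tilde G=G\Big(I+\frac{I-G}{n-1}\Big)^{-1}=G+\frac{G^2-G}n+O\Big(\frac{\|G-I\|}{n^2}\Big). \tag{11}$$

In particular $|u^\top\tilde Gu|\ge c$ on $\Omega_k^+$. The second operation is given by the Schur complement formula

$$G_{k+1}=\tilde G-\frac{\tilde Guu^\top\tilde G}{u^\top\tilde Gu}, \tag{12}$$

where $G_{k+1}$ is extended by zero on $u$.

Put $\varepsilon_k=\sqrt{\ell/d}\,(d/n_k)^{3/4}$. This sequence increases, and

$$\varepsilon_k\ge\sqrt{\ell/n_k},\qquad\sum_{j<k}\frac{\varepsilon_j}{n_j}\le C\varepsilon_k,\qquad\frac1d\sum_{k<d}\varepsilon_k\le C\sqrt{\ell/d}. \tag{13}$$

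**Lemma 6.** *W.h.p., $\beta_k:=n_k^{-1/2}+\sup_{\Omega_k}|\langle G_k\rangle-1|\le C\varepsilon_k$ for all $k\le m$.*

*Proof.* Let $\Delta_k=\operatorname{tr}G_k-n_k$, so that $\Delta_0=0$. Taking traces in (11) and (12) gives
$$
\begin{aligned}
\Delta_{k+1}&=\Delta_k+\langle G^2-G\rangle-\frac{u^\top(G^2-G)u}{u^\top Gu}+O\Big(\frac{\|G-I\|}n\Big)\\
&=\Big(1+\frac{\langle G^2-G\rangle}{n\langle G\rangle}\Big)\Delta_k+\eta_k ,
\end{aligned}
$$
where $\|\eta_k\|_{q|k}\le C\|G-I\|\sqrt{q/n}$ by (F3) and Lemma 5.

Fix $k\le m$ and $t\in\Omega_k^+$. For $j<k$, Lemma 5 gives $\|G_j(t)-I\|\le C\sqrt{n_k/n_j}$ on $E_j$. Since $\sum_{j<k}\sqrt{n_k}\,n_j^{-3/2}\le2$, all products of the factors in the recursion are bounded on $E$. Hence
$$\|\mathbf 1_E\Delta_k(t)\|_q\le C\sum_{j<k}\frac{\sqrt{qn_k}}{n_j}\le C\sqrt{qn_k}\,\log\frac d{n_k}.$$
Divide by $n_k$, apply (10) with $q=30\ell$, and use $\log x\le4x^{1/4}$. ∎

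Write the right side of (4) as $F_\tau(\psi_\tau)$, where
$$F_\tau(f)=2\alpha_s(f(1))\,T_\tau f+D_s(f(1))\,p(\tau)\,T_\tau^2\gamma .$$
The next lemma identifies $F_\tau$ as the drift of the algorithm.

**Lemma 7.** *Let $k<m$. On $E_k\cap\{v_k>0\}$, we have $\|\Psi_{k+1}(t)-\Psi_k(t)\|_{q|k}\le Cqv_k/n_k$ for $t\in\Omega_k^+$. Moreover, uniformly on $\Omega_k$,*
$$\mathbb E_k[\Psi_{k+1}-\Psi_k]=\frac1dF_{\tau_k}(\Psi_k)+O\Big(\frac{v_k\beta_k}{n_k}\Big).$$

*Proof.* Put $A=G_k(\tau)=p(\tau)H_k^{-1}$, so that $b=Au/(u^\top Au)$. The matrices $A,G,\tilde G$ are symmetric and commute.

Since $G_{k+1}u=0$, we may replace $z_{k+1}$ by $z-rb$ in the definition of $\Psi_{k+1}$. By (11), $z^\top\tilde Gz=(n-1)\Psi+z^\top G^2z/n+O(v/n)$. Thus (12) gives

$$(n-1)(\Psi_{k+1}-\Psi)=\frac{z^\top G^2z}n-2r\,z^\top\tilde Gb+r^2\,b^\top\tilde Gb-\frac{(u^\top\tilde Gz-r\,u^\top\tilde Gb)^2}{u^\top\tilde Gu}+O\Big(\frac vn\Big). \tag{14}$$

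The right side is bounded by $C(v+y^2+|u^\top\tilde Gz|^2+|u^\top A\tilde Gz|^2)$. The first claim now follows from (F3).

*Taking the conditional mean.* Let $t\in\Omega_k$. In (14), replace $\tilde G$ by $G$. Then replace the quadratic forms of $A$, $G$, $GA$ and $GA^2$ in $u$ by their normalized traces. Finally replace $\langle A\rangle$ and $\langle G\rangle$ by one. All denominators are bounded below, so by (F3) and Cauchy–Schwarz the conditional mean changes by $O(v\beta)$. What remains is
$$\frac{z^\top G^2z}n-2r\,z^\top GAu+r^2\langle GA^2\rangle-\big(u^\top Gz-r\langle GA\rangle\big)^2 .$$

The residual $r$ is a function of $y=u^\top z$, so symmetry gives $\mathbb E_k[ru]=\mathbb E_k[ry]\,z/(nv)$. By (F4),
$$\mathbb E_k[ry]=v\alpha_s(v)+O(v/\sqrt n),\qquad \mathbb E_kr^2=D_s(v)+O(v/\sqrt n).$$
Also $\mathbb E_k(u^\top Gz)^2=z^\top G^2z/n$, which cancels the first term. The conditional mean of (14) is therefore

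$$2\alpha_s(v)\Big(\langle GA\rangle\Psi(t)-\frac{z^\top GAz}n\Big)+D_s(v)\big(\langle GA^2\rangle-\langle GA\rangle^2\big)+O(v\beta). \tag{15}$$

*Closing the equation.* Put $\mu=\omega p(\tau)/p(t)=\gamma(t)/\gamma(\tau)$. Then $G^{-1}=1-\omega+\mu A^{-1}$, which yields

$$(1-\omega)\,GA=A-\mu G . \tag{16}$$

Take $t\in\partial\Omega_k$. There $|1-\omega|=|t-\tau|/(1-\tau)\ge\delta$, so $(1+|\mu|)/|1-\omega|\le C$. Taking traces in (16) gives
$$\langle GA\rangle=\chi(t)+O(\beta),\qquad\chi:=\frac{1-\mu}{1-\omega}=-p(\tau)\,T_\tau\gamma .$$
By the maximum principle this estimate also holds at $t=\tau$, where it reads $\langle A^2\rangle=\chi(\tau)+O(\beta)$. Using (16) again, we obtain on $\partial\Omega_k$
$$\langle GA\rangle\Psi(t)-\frac{z^\top GAz}n=\frac{\Psi(t)-\Psi(\tau)}{1-\omega}+O(v\beta)=(1-\tau)\,T_\tau\Psi(t)+O(v\beta),$$
$$\langle GA^2\rangle-\langle GA\rangle^2=\frac{\chi(\tau)-\chi(t)}{1-\omega}+O(\beta)=(1-\tau)\,p(\tau)\,T_\tau^2\gamma(t)+O(\beta).$$
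Hence (15) equals $(1-\tau)F_\tau(\Psi)+O(v\beta)$, and its main term is $O(v)$. Divide by $n-1$ and use $1-\tau=n/d$. This proves the second claim on $\partial\Omega_k$, and the maximum principle extends it to $\Omega_k$. ∎

We first solve a truncated form of the limit equation. Let $\bar F_\tau$ be $F_\tau$ with the argument of $\alpha_s$ and $D_s$ replaced by its nearest point in $[1/\Lambda,\Lambda]$. Until the truncation is removed below, $\psi$, $v$ and $\mathcal G^\infty$ refer to (4) and (5) with this replacement.

**Lemma 8.** *The truncated equation has a unique solution. Both $\psi_\tau$ and $\partial_\tau\psi_\tau$ are bounded and Lipschitz in $\tau$, uniformly in $s$ and $B$. Changing $(p,\gamma,\psi_0)$ by a small amount $\epsilon$ in $\mathcal A$ changes $\psi$ and $\mathcal G^\infty$ by $O(\epsilon)$. Furthermore,*

$$|\mathcal G^\infty(s)-\mathcal G^\infty(s')|\le C\,|\log(s/s')|,\qquad|\mathcal G^\infty(s)-\mathcal G^\infty(\infty)|\le C\min(Ms,1/s). \tag{17}$$

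*Proof.* Both $D_s(v)$ and $v\alpha_s(v)$ have the form $h(v)=\mathbb Ef(\sqrt vZ)$ with $|f(y)|\le y^2$. Thus $|h(v)|\le v$, and differentiating the Gaussian density gives
$$|h'(v)|=\frac{\big|\mathbb E[f(\sqrt vZ)(Z^2-1)]\big|}{2v}\le2 .$$
So the truncated coefficients are bounded and Lipschitz in $v$. They are also Lipschitz in $\log s$, because $h(v)/v$ depends only on $s/\sqrt v$. Since $|\Pi_s(y)|\le\min(Ms,4y^2/s)$, they differ from their values at $s=\infty$ by $O(\min(Ms,1/s))$.

On $\mathcal A$ we have $\|T_\tau\|\le2/\delta$ and $T_\tau-T_\sigma=(\tau-\sigma)T_\tau T_\sigma$. Hence $\bar F$ has linear growth and is Lipschitz in $(\tau,f)$ on bounded sets. All claims follow from the Picard–Lindelöf theorem in $\mathcal A$ and Gronwall's inequality. ∎

**Proposition 1.** *Put $S(s)=(\operatorname{tr}H)^{-1}\sum_{k<m}\pi_kr_k^2$. For each $s\in(0,\infty]$, w.h.p.*
$$|v_k-v(\tau_k)|\le C\varepsilon_k\ \ (k\le m),\qquad\|z_m\|^2\le\Lambda n_m,\qquad|S(s)-\mathcal G^\infty(s)|\le C\sqrt{\ell/d}.$$

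*Proof.* Multiply each increment $\Psi_{j+1}-\Psi_j$ by the indicator of $E_j\cap\{0<v_j\le\Lambda\}$. This indicator is $\mathcal F_j$-measurable, and by Lemma 4 it equals one for all $j\le m$ w.h.p.

By Lemma 7, (F2) and (10), the martingale part of the sum over $j<k$ is w.h.p. $O(\sqrt{\ell/n_k})$, uniformly on $\Omega_k$. Lemmas 4, 6 and 7, together with (13), then give
$$\Psi_k=\psi_0+\frac1d\sum_{j<k}\bar F_{\tau_j}(\Psi_j)+O(\varepsilon_k)\qquad\text{on }\Omega_k .$$
By Lemma 8, $\psi_{\tau_k}$ satisfies the same relation with error $O(1/d)$. Put $h_k=\sup_{\Omega_k}|\Psi_k-\psi_{\tau_k}|$. Subtracting, and using (9) and $1\in\Omega_j$, we obtain
$$h_k\le C\varepsilon_k+C\sum_{j<k}\frac{h_j}{\sqrt{dn_j}} .$$
Since $\sum_j(dn_j)^{-1/2}\le2$ and $\varepsilon_k$ increases, the discrete Gronwall inequality gives $h_k\le C\varepsilon_k$. Evaluating at $t=1$ proves the first claim. The second follows from Lemma 4.

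For the third, note that $\pi_k=p(\tau_k)/(u_k^\top G_k(\tau_k)u_k)$. By (F3) and (F4), on $E_k$,
$$\mathbb E_k[\pi_kr_k^2]=p(\tau_k)D_s(v_k)+O(v_k\beta_k),\qquad\|\pi_kr_k^2\|_{q|k}\le Cqv_k .$$
With the same indicators, (F2) bounds the martingale part of $\sum_{k<m}\pi_kr_k^2$ by $C\sqrt{\ell d}$ w.h.p. Since $\operatorname{tr}H=d\,p(1)$, the first claim and (13) show that $S(s)$ is within $C\sqrt{\ell/d}$ of the Riemann sum of (5) over $k<m$. That sum is within $O(n_m/d)=O(d^{-1/2})$ of the integral. ∎

**Removing the truncation.** Fix $(H,w)$ satisfying (A2) in any dimension. Replace $H$ by the direct sum of $N$ copies of itself, and $w$ by the concatenation of $N$ copies. This preserves (A2) and leaves $p$, $\gamma$ and $\psi_0$ unchanged.

Apply Lemma 4 and Proposition 1 in dimension $Nd$, with $\ell=\log(MNd)$ and $k=\lfloor\tau Nd\rfloor$, and let $N\to\infty$. We obtain $2/\Lambda\le v(\tau)\le\Lambda/2$ for every $\tau<1$, and by continuity for $\tau=1$. So the truncation is never active, and $\psi$ solves (4). It is the only solution with $v>0$, because $F_\tau$ is locally Lipschitz on $\{f:f(1)>0\}$. This proves the first assertion of Theorem 2.

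## A.5 Uniformity in the scale

The GPTQ loss is discontinuous in $s$, so a net argument based on continuity does not apply. We show instead that a fine enough net meets every sequence of rounding decisions that occurs.

Write $\lambda=1/s$. Call $\nu_k=\lambda\Pi_s(y_k)=\Pi_1(\lambda y_k)\in\mathbb Z$ the $k$-th *code*. Recursion (1) can be written as
$$z_{k+1}=(I-b_ku_k^\top)z_k+s\nu_k(b_k-u_k).$$
Consequently

$$z_k(s)=z_k(\infty)+s\,a_k, \tag{18}$$

where, for fixed $R$, the vector $a_k$ depends only on $\nu_0,\dots,\nu_{k-1}$. Since $P_{k+1}Hb_k=0$, induction gives $z_k(\infty)=H_k^{-1}P_kHw$. In particular,

$$\|z_k(\infty)\|\le K\sqrt{2d}\le d/4 . \tag{19}$$

Put $L=e^\ell\ge Md$. Choose a net of values $\lambda\in[1/L,L]$ that contains both endpoints, has gaps at most $L^{-10}$, and has at most $2L^{11}$ points. Call an index $k<m$ a *near-tie* at $\lambda$ if $\operatorname{dist}(\lambda y_k,\mathbb Z+\frac12)\le L^{-9}$.

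**Lemma 9.** *With probability at least $1-64L^{-5}$, every $\lambda\in[1/L,L]$ has the same codes $(\nu_k)_{k<m}$ as one of its two neighbors in the net.*

*Proof.* Fix a net point. Given $\mathcal F_k$, the variable $\lambda y_k$ is either zero or has a symmetric density $f$ that is nonincreasing on $[0,\infty)$, because $n_k\ge3$. For $\epsilon\le\frac14$ and integers $j\ge0$,
$$\int_{j+1/2-\epsilon}^{j+1/2+\epsilon}f\le8\epsilon\int_j^{j+1/4}f .$$
So a near-tie has conditional probability at most $8L^{-9}$. The probability of two near-ties at this net point is then at most $\binom d2\,64L^{-18}\le32L^{-16}$. With probability at least $1-64L^{-5}$, no net point has two near-ties. We work on this event.

By (18) and (19), on any set where the first $k$ codes are constant, $\lambda y_k$ is affine in $\lambda$, with slope at most $L$ in absolute value. This has two consequences.

1. By induction on $k$, the set of $\lambda$ with prescribed first $k$ codes is an interval.
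2. Suppose that two values of $\lambda$ are within $L^{-10}$ and their codes first differ at index $k$. Then their values of $\lambda y_k$ are within $L^{-9}$ and enclose a half-integer. So $k$ is a near-tie at both, and their $k$-th codes are adjacent integers.

Let $\lambda$ lie between consecutive net points $\lambda_-$ and $\lambda_+$, and suppose that its code sequence differs from both of theirs. By (1.), the sequences at $\lambda_-$ and $\lambda_+$ differ from each other, say first at index $i$. Again by (1.), $\lambda$ shares their codes before $i$, and its $i$-th code lies between theirs.

By (2.), that code equals the $i$-th code at one endpoint, which we call $\lambda_0$. The sequences at $\lambda$ and $\lambda_0$ then first differ at some $j>i$. By (2.), both $i$ and $j$ are near-ties at $\lambda_0$. This is a contradiction. ∎

*Proof of Theorem 2.* Intersect $E$, the event of Lemma 9, and the events of Proposition 1 at all net points and at $s=\infty$. For large $d$, the intersection fails with probability at most $64L^{-5}+CL^{11}L^{-20}\le e^{-\ell}$. We work on it. By (2) and Lemma 3, for every $s$,

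$$0\le\mathcal G(s)-S(s)\le4K\|z_m(s)\|^2/d . \tag{20}$$

Let $s\in[1/L,L]$, and let $s_0$ be the neighboring net scale with the same codes. Then $|s/s_0-1|\le L^{-9}$. By (18),
$$z_m(s)-z_m(\infty)=\frac s{s_0}\big(z_m(s_0)-z_m(\infty)\big),$$
and the same identity holds for each $r_k$ with $k<m$.

With (19), the first identity gives $\|z_m(s)\|^2\le Cn_m$. The vectors $(r_k)_{k<m}$ at $s_0$ and at $\infty$ have squared norm $O(d)$ by Proposition 1, so the second gives $|S(s)-S(s_0)|\le CL^{-9}$. Proposition 1 at $s_0$, together with (17) and (20), now yields $|\mathcal G(s)-\mathcal G^\infty(s)|\le C\sqrt{\ell/d}$. The same bound holds at $s=\infty$.

If $s>L$, then (18) and (19) show inductively that all codes vanish, so $\mathcal G(s)=\mathcal G(\infty)$. If $s<1/L$, then $\|\hat w\|\le Ms\sqrt d\le d^{-1/2}$, so $|\mathcal G(s)-\mathcal G(\infty)|\le C/d$. In both cases (17) gives $|\mathcal G^\infty(s)-\mathcal G^\infty(\infty)|\le C/d$. This covers all scales. ∎

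## A.6 Proof of Corollary 1

Let $R$ be an independent Haar matrix. The pairs $(w,H)$ and $(R^\top w,R^\top HR)$ have the same law, so we may use rotated GPTQ.

Multiplying $H$ by a constant multiplies $p$ and divides $\gamma$ by that constant. It leaves (2), (4) and (5) unchanged. By (F5), after such a rescaling (A2) holds for some $K(\rho)$ with probability tending to one. Theorem 2 then applies conditionally on $(w,H)$. It remains to find the limit of $\mathcal G^\infty$, for which we use the normalization $H=XX^\top/N_c$.

For $0<t<1$, the identity $\langle G_0(t)\rangle=1$ says that $\zeta=tp(t)/(1-t)$ solves $\zeta\langle(H+\zeta)^{-1}\rangle=t$. The left side and its limit are strictly increasing in $\zeta$. Substituting $\zeta g=t$ in (F5) gives $g=(1-t)/(1-\rho+\rho t)$. Hence $p(t)\to1-\rho+\rho t$ in probability. By Chebyshev's inequality, $\psi_0(t)\to1$ in probability as well.

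These functions are uniformly bounded on the $\delta_0$-neighborhood of $[0,1]$. Vitali's theorem, applied along subsequences on which they converge almost surely at rational $t$, gives convergence in $\mathcal A$ in probability. By Lemma 8, $\mathcal G^\infty$ converges uniformly in $s$ to the objective with data $p(t)=1-\rho+\rho t$ and $\psi_0=1$. The bounds $2/\Lambda\le v\le\Lambda/2$ pass to the limit.

For these data, $\gamma=(1/p-1)/\rho$, and
$$T_\tau(1/p)=-\frac{\rho}{p(\tau)}\cdot\frac1p,\qquad p(\tau)\,T_\tau^2\gamma=\frac{\rho}{p(\tau)}\cdot\frac1p .$$
So the family $\psi_\tau(t)=1+(v(\tau)-1)/p(t)$ is invariant under (4). Since $p(1)=1$, equations (4) and (5) reduce on this family to (6). This proves the convergence.

For the expansion, write $\mathcal E=\mathcal E^\infty$; constants may now depend on $B$. Since $0\le D_s(v)\le v$ and $|\alpha_s|\le1$, (6) gives $v=1+O(\rho)$ uniformly in $s$. Hence $\mathcal G_\rho\to\mathcal E$ uniformly as $\rho\to0$.

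By Proposition 1 of von Berg et al. (2026), $\mathcal E$ is smooth and has a unique minimizer $s^*$, with $\mathcal E''(s^*)>0$. Also $\mathcal E(s^*)<1$, while $\mathcal E(s)\to1$ as $s\to0$ or $s\to\infty$. So for small $\rho$ minimizers of $\mathcal G_\rho$ exist, and they all tend to $s^*$.

Equation (6) defines a smooth function of $(s,\rho)$ near $(s^*,0)$. At $\rho=0$ we have $\partial_\rho v(\tau)=\tau\mathcal E(s)$ and $\partial_vD_s(1)=\mathcal E-\frac s2\mathcal E'$. Therefore
$$\partial_\rho\mathcal G_\rho(s)\big|_{\rho=0}=-\tfrac12\mathcal E+\tfrac12\mathcal E\big(\mathcal E-\tfrac s2\mathcal E'\big).$$
The derivative of this expression at $s^*$ is $-\frac14s^*\mathcal E(s^*)\mathcal E''(s^*)$. The implicit function theorem, applied to $\partial_s\mathcal G_\rho=0$, gives a unique smooth branch $s_\rho$ of critical points near $s^*$, with
$$\frac{ds_\rho}{d\rho}\Big|_{\rho=0}=\frac14\,s^*\,\mathcal E(s^*).$$
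Every minimizer lies on this branch for small $\rho$, which completes the proof. ∎
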